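# The Price of Margin-Fair Model Selection in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-unlabeled (PU) learning, classifiers must be compared without negative validation data. Wang et al. (2026) showed that proxy accuracy (PA) and proxy AUC (PAUC) order classifiers correctly in expectation. Accuracy on labeled data has a stronger property, which we call *margin fairness*: at every sample size, the better of two classifiers is at least as likely as the worse one to lead by any given margin. We ask how much PA and PAUC must be changed, in worst-case root mean square, to gain this property. Classifiers are scored one at a time, randomization is allowed, and the class prior and labeling probability are fixed. For validation size $n$, the answer is $\Theta(n^{-2/3})$ for PAUC in both the one-sample and two-sample settings. The same holds for two-sample PA, except possibly when the prior is $1/2$ and the two samples have asymptotically equal sizes. For one-sample PA with incomplete labeling, we prove an upper bound of $O(n^{-2/3}\log^4 n)$, and a lower bound of order $n^{-2/3}$ at prior $1/2$ and $n^{-3/4}$ otherwise. The lower bounds extrapolate the fairness condition to a signed distribution. The upper bounds add rare random corrections that cancel all asymmetry exactly.

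## 1 Introduction

A PU learner sees positive and unlabeled data but no negative data (Elkan & Noto, 2008). The same restriction applies when a hyperparameter, a checkpoint, or an algorithm is selected. For this reason, the benchmark of Wang et al. (2026) replaces the oracle accuracy (OA), which needs true labels, by two proxies, PA and PAUC. Their Propositions 1 and 2 justify the replacement: a larger expected proxy implies a larger true accuracy or AUC.

A benchmark observes a single validation set, however, and here OA has a stronger guarantee. For every $t\ge0$, the better classifier is at least as likely to lead by more than $t$ as to trail by more than $t$. The proxies lack this property. They can rank a perfect classifier below a slightly imperfect one with probability close to one.

In this paper, we study how far the two propositions can be strengthened in this direction. A known device, randomized rounding, restores the guarantee of OA. It adds noise of order $n^{-1/2}$, which is as large as the sampling error. One might hope that a change of order $1/n$ would suffice, since skewness moves the median of an average by that amount. We show that the truth lies strictly between these orders.

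The table gives our bounds on the smallest sufficient change. Here $n$ is the smaller of the two validation sizes in the two-sample (TS) setting and the total size in the one-sample (OS) setting. The class prior $\pi$ and labeling probability $c$ are fixed.

| Proxy | Setting | Lower bound | Upper bound |
|---|---|---|---|
| PAUC | TS or OS | $n^{-2/3}$ | $n^{-2/3}$ |
| PA | TS, with $\pi\ne1/2$ or size ratio bounded away from 1 | $n^{-2/3}$ | $n^{-2/3}$ |
| PA | OS, $c<1$, $\pi=1/2$ | $n^{-2/3}$ | $n^{-2/3}\log^4n$ |
| PA | OS, $c<1$, $\pi\ne1/2$ | $n^{-3/4}$ | $n^{-2/3}\log^4n$ |

There are three main takeaways.

- The finite-sample fairness of OA does not require negative data. It can be obtained by a change that is asymptotically smaller than the sampling error.
- In the first two rows, no score is cheaper than ours by more than a constant factor, even if it is randomized, reads the features, and knows $\pi$ and $c$.
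- For unbiased scores computed from predicted labels, the worst-case variance cost in the second row has the same order as discarding $n^{2/3}$ validation points.

## 2 Preliminaries

In this section, we fix the notation and review earlier work.

### 2.1 Positive-Unlabeled Learning

**Problem Setting.** Let $p_+$ and $p_-$ be the class-conditional distributions on $\mathbb R^d$, let $\pi\in(0,1)$ be the class prior, and let $p=\pi p_++(1-\pi)p_-$. A classifier $f:\mathbb R^d\to\mathbb R$ predicts $+1$ when $f\ge0$. Writing $g_f=\mathbb I(f\ge0)$, its accuracy is

$$\mathrm{ACC}(f)=1-\pi+2\pi\,\mathbb E_{p_+}g_f-\mathbb E_pg_f. \tag{1}$$

Its AUC is the probability that a positive point outscores an independent negative point, with ties counted as one half.

**Data Generation Assumption.** The validation data are a positive set $D_{\rm P}$ of size $n_{\rm P}$ and an unlabeled set $D_{\rm U}$ of size $n_{\rm U}$.

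- In the TS setting, they are independent samples of fixed sizes from $p_+$ and $p$. We put $n=\min(n_{\rm P},n_{\rm U})$.
- In the OS setting, $n$ points are drawn from $p$, and each positive point is labeled independently with probability $c\in(0,1]$. We put $s=c\pi$ and $\hat s=n_{\rm P}/n$.

The *pattern* records which validation points are labeled. Given the pattern, $D_{\rm P}$ and $D_{\rm U}$ are independent i.i.d. samples from $p_+$ and $\kappa p_++(1-\kappa)p_-$. Here $\kappa=\pi$ under TS and $\kappa=(1-c)\pi/(1-c\pi)$ under OS.

### 2.2 Model Selection Criteria

Let $\hat r$ and $\hat u$ be the averages of $g_f$ over $D_{\rm P}$ and $D_{\rm U}$, with empty averages set to zero. The proxy accuracy of Wang et al. (2026) is

$$\mathrm{PA}(f)=\begin{cases}1+2\pi\hat r-\hat u&\text{(TS)},\\ 1+(2\pi-\hat s)\hat r-(1-\hat s)\hat u&\text{(OS)}.\end{cases}$$

$\mathrm{PAUC}(f)$ is the empirical AUC of $D_{\rm P}$ against $D_{\rm U}$, and is set to $1/2$ if either set is empty. Given any pattern with both sets nonempty, its mean is $\kappa/2+(1-\kappa)\mathrm{AUC}(f)$. OA is the empirical accuracy with true labels, on $D_{\rm U}$ under TS and on all points under OS.

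The identities behind these proxies appear in du Plessis et al. (2014) and Menon et al. (2015). Other PU criteria were studied by Lee & Liu (2003), Jain et al. (2017), and Zavitsanos et al. (2026). Mielniczuk & Wawrzeńczyk (2024) compared the two sampling settings. Coudray et al. (2023) and Mansouri & Ben-David (2025) proved finite-sample upper and lower bounds on the excess risk. Such bounds limit the harm of a wrong choice, but do not say which of two close classifiers is favored.

Our requirement is related to unbiased testing (Lehmann & Romano, 2005). Schlag (2008) obtained exact tests for bounded variables by randomized rounding. Romano & Wolf (2000) combined finite-sample validity with asymptotic efficiency using conservative confidence intervals. Conservativeness does not help here, because two equally good classifiers must be treated exactly symmetrically. We know of no earlier lower bound for this problem, and of no earlier construction with cost $o(n^{-1/2})$.

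## 3 Margin-Fair Model Selection

In this section, we define margin fairness and bound its price from below.

### 3.1 Motivation

A benchmark assigns a number to each classifier and then compares the numbers.

**Definition 1 (Criterion).** A criterion $S(f)$ is a measurable real function of the validation data, the outputs of $f$ on those data, a random seed shared by all classifiers, and a private seed drawn independently for each classifier. The function may depend on the sample sizes, $\pi$, and $c$.

**Definition 2 (Margin fairness).** A criterion is *margin-fair* for $M\in\{\mathrm{ACC},\mathrm{AUC}\}$ if, for all $p_+,p_-$ and all $f_1,f_2$ with $M(f_1)\ge M(f_2)$,

$$\Pr\big(S(f_1)-S(f_2)>t\big)\ \ge\ \Pr\big(S(f_2)-S(f_1)>t\big)\qquad\text{for all }t\ge0. \tag{2}$$

For integrable scores, integrating (2) over $t$ gives $\mathbb ES(f_1)\ge\mathbb ES(f_2)$. This is the contrapositive of the guarantee in Propositions 1 and 2 of Wang et al. (2026).

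Two observations are used below. If $M(f_1)=M(f_2)$, margin fairness forces $S(f_1)-S(f_2)$ to be symmetric about zero. Also, (2) holds whenever $S(f_1)-S(f_2)$ stochastically dominates a symmetric variable.

**Proposition 1.** *OA is margin-fair for accuracy in both settings. In the TS setting, for every $\epsilon\in(0,1)$, there are a distribution, a perfect classifier $f_1$, and a classifier $f_2$ with strictly smaller accuracy and AUC, such that both PA and PAUC strictly prefer $f_2$ with probability at least*

$$(1-\epsilon)^{n_{\rm P}}\big(1-(1-\pi\epsilon)^{n_{\rm U}}\big).$$

The proof is in Appendix A.1. With $\epsilon=(\pi n_{\rm P}n_{\rm U})^{-1/2}$, this probability tends to one as $n_{\rm U}/n_{\rm P}\to\infty$. It already exceeds $0.7$ for $\pi=1/2$, $n_{\rm P}=100$, $n_{\rm U}=2000$, and $\epsilon=0.0024$.

A constant criterion is margin-fair, so the question is how close a margin-fair criterion can stay to the proxy.

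**Definition 3 (Price of margin fairness).** For $T\in\{\mathrm{PA},\mathrm{PAUC}\}$, let

$$\Delta(T)=\inf_S\ \sup_{p_+,p_-,f}\ \big(\mathbb E\,(S(f)-T(f))^2\big)^{1/2}.$$

The infimum is over criteria that are margin-fair for accuracy if $T=\mathrm{PA}$, and for AUC if $T=\mathrm{PAUC}$.

### 3.2 The Lower Bound

**Theorem 1.** *Fix $\pi$ and, under OS, $c$. Let $n\to\infty$, and under TS assume that $n_{\rm P}/n_{\rm U}$ converges in $[0,\infty]$. Consider any of the following cases.*

*(a) $T=\mathrm{PAUC}$ in either setting, and $\nu=2/3$.*

*(b) $T=\mathrm{PA}$ under TS, with $\pi\ne1/2$ or $\lim n_{\rm P}/n_{\rm U}\ne1$, and $\nu=2/3$.*

*(c) $T=\mathrm{PA}$ under OS with $c<1$, where $\nu=2/3$ if $\pi=1/2$ and $\nu=3/4$ otherwise.*

*There is $\gamma>0$ such that, for all large $n$, every criterion $S$ that is margin-fair for the corresponding metric satisfies*

$$\Pr\big(|S(f)-T(f)|\ge\gamma n^{-\nu}\big)\ge\tfrac1{20}$$

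*for some distribution and some $f$. In particular, $\Delta(T)=\Omega(n^{-\nu})$.*

The proof is in Appendix A.3. The lower bounds in the introduction follow by passing to subsequences.

The idea is to fix the output distributions of two equally good classifiers and vary only their correlation $\rho$. Symmetry of the score difference is a polynomial identity in $\rho$. It therefore persists at $\rho=1$, even when no real pair of classifiers has that correlation.

To state this precisely, let $\mu_k^G$ be distributions with full support on a finite set of output values, for $k\in\{1,2\}$ and $G\in\{{\rm P},{\rm U}\}$. They describe the output of classifier $k$ on a point of $D_G$. Call them *admissible* if

1. $\mu_1^{\rm U}\otimes\mu_2^{\rm U}>\kappa\,\mu_1^{\rm P}\otimes\mu_2^{\rm P}$ entrywise, and
2. the pairs $(\mu_1^{\rm P},\mu_1^{\rm U})$ and $(\mu_2^{\rm P},\mu_2^{\rm U})$ give the same value of $M$.

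Let $\chi_k^G$ be a real function with mean zero and variance one under $\mu_k^G$. Define the signed measures

$$\mu_{[\rho]}^G(v,v')=\mu_1^G(v)\,\mu_2^G(v')\,\big(1+\rho\,\chi_1^G(v)\chi_2^G(v')\big).$$

Their marginals do not depend on $\rho$. Let $\mathbb E^\star$ be the signed expectation in which the pattern has its true distribution and, given the pattern, the output pairs follow the product of the measures $\mu_{[1]}^G$.

**Lemma 1.** *Let $S$ be margin-fair for $M$, and let the $\mu_k^G$ be admissible. Let $T_k$ be any real function of the pattern and the outputs of classifier $k$. For every real $\omega$,*

$$\big|\mathbb E^\star\sin\big(\omega(T_1-T_2)\big)\big|\le\delta_1+\delta_2,\qquad \delta_k^2=\sup\ \mathbb E\big|e^{i\omega S(f)}-e^{i\omega T_k}\big|^2,$$

*where the supremum is over distributions and classifiers with output distributions $(\mu_k^{\rm P},\mu_k^{\rm U})$.*

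The proof is in Appendix A.2. Continuing a testing identity beyond the parameter space is in the spirit of Linnik (1968). The norm bound in the proof is the usual tensorization of correlation (Witsenhausen, 1975).

To obtain the exponent $2/3$, we arrange that $T_1-T_2$ has signed variance zero and third cumulant of order $n^{-2}$. No probability distribution can do this. The signed characteristic function is then undamped at frequency $n^{2/3}$, where its phase is of constant order.

## 4 Attaining Margin Fairness

In this section, we construct a margin-fair criterion for bounded U-statistics and apply it to the proxies.

### 4.1 Problem Statement

Suppose that the data consist of one or two independent i.i.d. samples, indexed by $G$, with sizes $n_G$ and $n=\min_Gn_G$. A kernel $h_f\in[0,1]$ takes $L_G$ points from sample $G$, where $1\le L_G\le L$. It is symmetric within each sample and uses $f$ only through its outputs at those points. Let $\widehat U(f)$ be the average of $h_f$ over all choices of points.

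Randomized rounding evaluates $h_f$ on disjoint groups of points and rounds each value to $0$ or $1$ using a shared uniform threshold. This is margin-fair by the argument for OA, but it adds noise to every term. We instead perturb only a few terms.

### 4.2 The Proposed Correction Approach

Assume $L\le n^{1/3}$ and let $m=\lfloor n^{2/3}\rfloor$. Form $m$ disjoint blocks, each containing $b_G=\lfloor n_G/m\rfloor$ points of sample $G$, and discard the remaining points.

A *probe* of a block is a choice of $L_G$ of its indices from each sample. Let $R$ be the number of probes in a block. A tuple of probes $(e_1,\dots,e_j)$ is *linked* if every entry shares an index with another entry.

We use the transform $\hat q(\omega)=\int e^{i\omega z}q(z)\,dz$ and three fixed objects:

- the density $q_0(z)\propto(16+z^2)^{-2}$, which has finite variance and satisfies $|q_0'|\le q_0/2$;
- a real even Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-\frac12,\frac12]$ and $\hat\varphi=0$ outside $[-1,1]$;
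- a variable $Z$ with density proportional to $(\sin(z/8)/z)^4$, which has finite variance and whose characteristic function vanishes outside $[-\frac12,\frac12]$.

Smoothing with such a $Z$ is a classical device (Esseen, 1945). Four integrations by parts in the inversion formula give $(1+z^4)|\varphi^{(j)}(z)|=O((1+j)^4)$. Hence there is an absolute constant $C_0$ with $|\varphi^{(j)}|\le C_02^jq_0$ for all $j\ge0$. Put $\varepsilon_j=4^{-j}/C_0$.

Each block receives a random *mode*. The plain mode has weight $1$. Every linked tuple of odd length $j\ge3$ is also a mode, with weight

$$w_j=\frac{2^{j-1}}{\varepsilon_j^2\,j!\,R^j}. \tag{3}$$

> **Algorithm 1: Margin-fair score of a kernel $h$ with values in $[-1,1]$**
>
> For each block $a=1,\dots,m$, independently:
>
> 1. Compute the average $\bar h$ of $h$ over the probes of the block.
> 2. With the shared seed, draw a mode with probability proportional to its weight.
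> 3. If the mode is plain, set $Y_a=\bar h$.
> 4. If the mode is $(e_1,\dots,e_j)$, use the shared seed to draw a uniform subset $I\subseteq\{1,\dots,j\}$ and an independent uniform sign $\sigma$. Put $\alpha=\prod_{l\notin I}(-h(e_l))$ and $\beta=\prod_{l\in I}h(e_l)$. With the private seed, draw $Y_a$ from the density
> $$q=q_0-\bar h\,q_0'+\sigma\varepsilon_j\big(\alpha\varphi''+\beta\varphi^{(j-2)}\big). \tag{4}$$
>
> Draw $Z$ with the private seed and return $S[h]=\frac1m\big(Z+\sum_aY_a\big)$.

Under a tie, only linked tuples contribute to the odd moments of a difference of block averages. Step 4 cancels these contributions one by one. For fixed $L$, linked tuples are so rare that Step 4 runs on $O(1)$ blocks in expectation.

**Theorem 2.** *If $L\le n^{1/3}$, Algorithm 1 is well defined, and $S(f)=S[h_f]$ has the following properties for every data distribution.*

*(a) If $\mathbb E\widehat U(f_1)\ge\mathbb E\widehat U(f_2)$, then $S(f_1)-S(f_2)$ stochastically dominates a symmetric variable.*

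*(b) $\mathbb ES(f)=\mathbb E\widehat U(f)$, and $\mathbb E(S(f)-\widehat U(f))^2\le CL^4n^{-4/3}$ for an absolute constant $C$.*

The proof is in Appendix A.4. Applying it to the proxies gives the upper bounds.

**Theorem 3.** *Under TS, $\Delta(\mathrm{PA})$ and $\Delta(\mathrm{PAUC})$ are at most $Cn^{-2/3}$ for all sample sizes, with $C$ absolute. Under OS with fixed $\pi$ and $c$,*

$$\Delta(\mathrm{PAUC})=O(n^{-2/3}),\qquad\Delta(\mathrm{PA})=O(n^{-2/3}\log^4n).$$

*The criteria attaining these bounds do not use $c$, and those for PAUC do not use $\pi$.*

The proof is in Appendix A.5. All these bounds are $o(n^{-1/2})$. Thus, for any fixed finite list of classifiers, the corrected scores have the same joint limit distribution at scale $n^{-1/2}$ as the proxies.

The price can also be expressed as lost precision.

**Corollary 1.** *In the case of Theorem 1(b), consider margin-fair criteria that use only the predicted labels and the seeds, and that always satisfy $\mathbb ES(f)=\mathbb E\,\mathrm{PA}(f)$. Among them,*

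$$\inf_S\ \sup_{p_+,p_-,f}\big[\operatorname{Var}S(f)-\operatorname{Var}\mathrm{PA}(f)\big]=\Theta(n^{-4/3}).$$

The proof is in Appendix A.6. The worst-case variance of PA has order $1/n$. Discarding $n^{2/3}$ points of the smaller sample would therefore cause an increase of the same order.

## 5 Conclusion

We strengthened the guarantees for PA and PAUC from expectations to all margins, and bounded the change that this requires. Its order is exactly $n^{-2/3}$ for PAUC, and for two-sample PA outside one balanced case.

That balanced case and the gaps for one-sample PA remain open. Our lower bounds use fairness at all margins and the fact that classifiers are scored separately. They do not cover fairness at $t=0$ alone, or rules that inspect two classifiers jointly. Finally, the constants in Algorithm 1 are very large. It establishes the rate, and we make no claim about its practical performance.

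## A Proofs

### A.1 Proof of Proposition 1

The difference $\mathrm{OA}(f_1)-\mathrm{OA}(f_2)$ is an average of i.i.d. variables in $\{-1,0,1\}$. If $f_1$ is at least as accurate as $f_2$, the value $1$ is at least as likely as $-1$. Each term therefore dominates a symmetric variable, and so does the average.

For the second claim, let the classes have disjoint supports, and let $f_1\in\{\pm1\}$ be the true label. Obtain $f_2$ by flipping $f_1$ on a set of positive points with $p_+$-mass $\epsilon$. With the stated probability, this set contains no point of $D_{\rm P}$ and some point of $D_{\rm U}$. Then $f_2$ has the same $\hat r$ and a smaller $\hat u$. For $\pm1$-valued classifiers, $\mathrm{PAUC}=(1+\hat r-\hat u)/2$, so both proxies prefer $f_2$. ∎

### A.2 Proof of Lemma 1

**Step 1: Making the features uninformative.** By admissibility, for small $|\rho|$ both $\mu^{\rm P}_{[\rho]}$ and

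$$\mu^-_{[\rho]}=\big(\mu^{\rm U}_{[\rho]}-\kappa\mu^{\rm P}_{[\rho]}\big)/(1-\kappa)$$

are probability distributions. Fix such a $\rho$. In the *ideal experiment*, the pattern has its true distribution, and the output pairs are conditionally independent with distributions $\mu^G_{[\rho]}$. The features are i.i.d. uniform on $[0,1)$, independently of the pattern and outputs. Any further feature coordinates are independent noise.

We approximate this experiment by mixtures of genuine instances. Take an integer $K$ and shifts $\xi_0,\dots,\xi_{K-1}\in[0,1)$. For $x$ uniform on $[0,1)$, put

$$J(x)=\lfloor Kx\rfloor,\qquad\tau(x)=(Kx+\xi_{J(x)})\bmod1.$$

For every choice of shifts, $J$ and $\tau$ are independent and uniform. Let the label and the two outputs be fixed step functions of $\tau$. Choose them so that the prior is $\pi$ and the output pair has distribution $\mu^{\rm P}_{[\rho]}$ on positives and $\mu^-_{[\rho]}$ on negatives. In this instance $M(f_1)=M(f_2)$, so $S(f_1)-S(f_2)$ is symmetric.

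Now draw the shifts independently and uniformly. They are independent of the pattern and of the values $J,\tau$ at the validation points. If the values $J$ are distinct, the within-cell positions $(\tau-\xi_J)\bmod1$ are independent and uniform given all these variables. The mixture is therefore within total variation $(n_{\rm P}+n_{\rm U})^2/K$ of the ideal experiment.

Let $K\to\infty$. In the ideal experiment, $S(f_1)-S(f_2)$ is symmetric and $\mathbb E|e^{i\omega S(f_k)}-e^{i\omega T_k}|^2\le\delta_k^2$.

**Step 2: Extrapolation.** Condition on the pattern, the features, and the shared seed. Let $G(l)$ be the sample containing point $l$, and let $\mu_k=\bigotimes_l\mu_k^{G(l)}$. The functions

$$\chi_{k,I}(\mathbf v)=\prod_{l\in I}\chi_k^{G(l)}(v_l),$$

indexed by sets $I$ of validation points, are orthonormal in $L^2(\mu_k)$. For complex functions $A,B$ of an output vector, expanding the product gives

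$$\mathcal B_\rho(A,B):=\sum_{\mathbf v,\mathbf v'}A(\mathbf v)\overline{B(\mathbf v')}\prod_l\mu_{[\rho]}^{G(l)}(v_l,v'_l)=\sum_I\rho^{|I|}\,\mathbb E_{\mu_1}[A\chi_{1,I}]\ \overline{\mathbb E_{\mu_2}[B\chi_{2,I}]}.$$

The Cauchy–Schwarz and Bessel inequalities yield

$$|\mathcal B_1(A,B)|\le\|A\|_{L^2(\mu_1)}\|B\|_{L^2(\mu_2)}. \tag{5}$$

Let $A(\mathbf v)$ be the average of $e^{i\omega S}$ over the private seed when the output vector is $\mathbf v$. Averaging over the conditioning variables gives a polynomial $\mathbb E\mathcal B_\rho(A,A)$ in $\rho$. For small real $\rho$, it is the characteristic function of $S(f_1)-S(f_2)$ in the ideal experiment, so it is real. It is therefore real at $\rho=1$.

Put $A_k=e^{i\omega T_k}$. Since $|A|\le1$ and $|A_k|=1$, (5) gives

$$|\mathcal B_1(A,A)-\mathcal B_1(A_1,A_2)|\le\|A-A_1\|_{L^2(\mu_1)}+\|A-A_2\|_{L^2(\mu_2)}.$$

By Jensen's inequality and Step 1, the right side has mean at most $\delta_1+\delta_2$. Finally, $\mathbb E\mathcal B_1(A_1,A_2)=\mathbb E^\star e^{i\omega(T_1-T_2)}$. Taking imaginary parts proves the lemma. ∎

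### A.3 Proof of Theorem 1

In each case, we find admissible distributions, statistics $T_k$, and a frequency $\omega\asymp n^\nu$ such that

$$\omega(T(f_k)-T_k)\to0\ \text{in probability},\qquad\liminf_n\big|\mathbb E^\star\sin(\omega(T_1-T_2))\big|\ge0.98. \tag{6}$$

This suffices. Suppose that a margin-fair $S$ had $\Pr(|S(f)-T(f)|\ge0.1/\omega)<1/20$ on every instance. Then

$$\delta_k\le\sqrt{0.01+4/20}+o(1)<0.46+o(1),$$

where the $o(1)$ term does not depend on $S$. For large $n$, this contradicts Lemma 1. Below we use $\sin(3/2)>0.99$. By (5), signed characteristic functions given the pattern have modulus at most one, so bounded convergence applies under OS.

**Case (a).** Use four output values, listed in increasing order. For a small fixed $\eta>0$, let $\mu_1^{\rm P}$ be uniform and let

$$\mu_1^{\rm U}=\tfrac14(1-\eta,\ 1+3\eta,\ 1-3\eta,\ 1+\eta).$$

For classifier 2, replace $\eta$ by $-\eta$. The conditional means of the PAUC kernel given its positive or its unlabeled argument, minus $1/2$, are

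$$\psi_1^{\rm P}=\tfrac18(-3-\eta,\ -1+\eta,\ 1+\eta,\ 3-\eta),\qquad\psi_1^{\rm U}=\tfrac18(3,\ 1,\ -1,\ -3),$$

and likewise for classifier 2. All these functions have mean zero, so both classifiers have AUC $1/2$. Since $\kappa<1$, the distributions are admissible for small $\eta$.

Let $T_k$ be $1/2$ plus the average of $\psi_k^{\rm P}$ over $D_{\rm P}$ plus the average of $\psi_k^{\rm U}$ over $D_{\rm U}$. Given the pattern, $\mathrm{PAUC}(f_k)-T_k$ is an average of $n_{\rm P}n_{\rm U}$ uncorrelated centered terms of variance at most one. It is thus $O(1/n)$ in probability, which gives the first part of (6).

The variances of $\psi_k^{\rm P}$ and $\psi_k^{\rm U}$ are $(5+\eta^2)/64$ and $5/64$, for both $k$. In both samples, the third moment is $-3\eta/128$ for $k=1$ and $3\eta/128$ for $k=2$.

Let $\chi_k^G$ be $\psi_k^G$ divided by its standard deviation. Dropping the superscript $G$, we have

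$$\mathbb E^\star\psi_1\psi_2=\operatorname{Var}\psi_1,\qquad\mathbb E^\star\psi_1^2\psi_2=\mathbb E\psi_1^3,\qquad\mathbb E^\star\psi_1\psi_2^2=\mathbb E\psi_2^3.$$

The first three signed moments of $\psi_1-\psi_2$ are therefore $0$, $0$, and $-2(\mathbb E\psi_1^3-\mathbb E\psi_2^3)=3\eta/32$. Its signed characteristic function is $1-i\eta x^3/64+O(x^4)$. Given the pattern, that of $T_1-T_2$ is

$$\exp\Big(-\frac{i\eta\omega^3}{64}\big(n_{\rm P}^{-2}+n_{\rm U}^{-2}\big)+O\big(\omega^4(n_{\rm P}^{-3}+n_{\rm U}^{-3})\big)\Big).$$

The quantity $n^2(n_{\rm P}^{-2}+n_{\rm U}^{-2})$ converges in probability to a positive constant. For a suitable constant multiple $\omega$ of $n^{2/3}$, the expression therefore tends to $e^{-3i/2}$. This proves (6).

**A common construction for (b) and (c).** Put $\theta=2\pi$ under TS and $\theta=(2\pi-s)/(1-s)$ under OS. Use $\pm1$-valued classifiers and $T_k=\mathrm{PA}(f_k)$, so the first part of (6) is immediate.

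For a small $\lambda>0$, classifier 1 predicts $+1$ with probability $(1+\lambda)/2$ on $D_{\rm P}$ and $(1+\theta\lambda)/2$ on $D_{\rm U}$. For classifier 2, replace $\lambda$ by $-\lambda$. The accuracies are equal by (1). The distributions are admissible for all small $\lambda$, because the product distributions tend to the uniform one and $\kappa<1$.

Let $\chi_k^G$ be the standardized indicator of a positive prediction. Under $\mu^{\rm P}_{[1]}$, the difference $g_{f_1}-g_{f_2}$ takes the values $1,0,-1$ with masses

$$\lambda(1+\lambda)/2,\qquad1-\lambda^2,\qquad-\lambda(1-\lambda)/2.$$

Its characteristic function is

$$\ell_\lambda(x)=1-\lambda^2+\lambda^2\cos x+i\lambda\sin x.$$

This is the amplification factor of the difference scheme of Lax & Wendroff (1960). The first three cumulants are $\lambda$, $0$, and $\lambda-\lambda^3$. Near $x=0$, the function $\log\ell_\lambda(x)$ is smooth in $(\lambda,x)$ and vanishes at $\lambda=0$. Hence

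$$\log\ell_\lambda(x)=i\lambda x-\tfrac i6(\lambda-\lambda^3)x^3+O(\lambda x^4). \tag{7}$$

The same formulas hold on $D_{\rm U}$ with $\theta\lambda$ in place of $\lambda$.

**Case (b).** We have

$$\mathbb E^\star e^{i\omega(T_1-T_2)}=\ell_\lambda(\theta\omega/n_{\rm P})^{n_{\rm P}}\ \ell_{\theta\lambda}(-\omega/n_{\rm U})^{n_{\rm U}}.$$

Let $a_G=\lim n/n_G$, so that $\max_Ga_G=1$. The linear terms in (7) cancel. For fixed $\lambda$ and $\omega\asymp n^{2/3}$, the product equals $\exp(-i\omega^3\Gamma(\lambda)/(6n^2)+o(1))$, where

$$\Gamma(\lambda)=\theta\lambda(\theta^2a_{\rm P}^2-a_{\rm U}^2)-\theta^3\lambda^3(a_{\rm P}^2-a_{\rm U}^2).$$

This polynomial vanishes identically only if $a_{\rm P}=a_{\rm U}$ and $\theta=1$, which is excluded. Fix a small $\lambda$ with $\Gamma(\lambda)\ne0$, and take $\omega=(9n^2/|\Gamma(\lambda)|)^{1/3}$. The product tends to $e^{\pm3i/2}$, which proves (6).

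**Case (c).** Put $\hat w=(2\pi-\hat s)/\hat s$. It converges in probability to $w=2/c-1>1$, and $sw=\theta(1-s)$. Given the pattern, the signed characteristic function is

$$\ell_\lambda(\hat w\omega/n)^{n_{\rm P}}\ \ell_{\theta\lambda}(-\omega/n)^{n_{\rm U}}.$$

For $\omega=o(n)$, (7) shows that with probability tending to one it is the exponential of

$$i\omega\lambda(\theta-1)(\hat s-s)-\frac{i\omega^3}{6n^2}\Big[\hat s\hat w^3(\lambda-\lambda^3)-(1-\hat s)(\theta\lambda-\theta^3\lambda^3)\Big]+O\Big(\frac{\lambda\omega^4}{n^3}\Big).$$

Define

$$\Gamma(\lambda)=sw\lambda\big[w^2-1-\lambda^2(w^2-\theta^2)\big],$$

which is positive for small $\lambda$. The ratio of the random bracket to $\Gamma(\lambda)$ tends to one in probability, uniformly in small $\lambda$. Take $\omega=(9n^2/\Gamma(\lambda))^{1/3}$, so that the middle term tends to $-3i/2$.

If $\pi=1/2$, then $\theta=1$ and the first term vanishes. For fixed $\lambda$, we have $\omega\asymp n^{2/3}$ and the remainder tends to zero.

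Otherwise, take $\lambda=\eta n^{-1/4}$ with $\eta$ fixed. Then $\omega\asymp\eta^{-1/3}n^{3/4}$ and the remainder again tends to zero. The first term is purely imaginary, with expected modulus $O(\omega\lambda n^{-1/2})=O(\eta^{2/3})$. For small $\eta$, this is below $0.01$. In both cases (6) follows. ∎

### A.4 Proof of Theorem 2

Throughout, $C$ denotes an absolute constant. Let $b=\min_Gb_G$ and $\Lambda=2L^2/b$. Then $b\ge\lfloor n^{1/3}\rfloor\ge L$, $\Lambda\le4L^2n^{-1/3}$, and $m\ge n^{2/3}/2$.

**Step 1: The algorithm is well defined.** Let $O$ be the number of indices that a uniform probe shares with a fixed probe. It is a sum of independent hypergeometric variables, one for each sample. Hence

$$\mathbb EO=\sum_GL_G^2/b_G\le\Lambda,\qquad\mathbb E\,O(O-1)\le(\mathbb EO)^2\le\Lambda^2. \tag{8}$$

Consider $j\ge3$ independent uniform probes. If they are linked, their intersection graph has at least two distinct edges. For two specified edges, one has an endpoint outside the other, so both are present with probability at most $\Lambda^2$. The fraction of tuples that are linked is thus at most $j^4\Lambda^2$. By (3), the total weight $W$ of the non-plain modes satisfies

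$$W\le\Lambda^2\sum_{j\ge3}\frac{C_0^2\,32^j\,j^4}{j!}\le C\Lambda^2. \tag{9}$$

In (4), we have $|\bar h|,|\alpha|,|\beta|\le1$. Hence $|q-q_0|\le(\frac12+2^{1-j})q_0\le\frac34q_0$. All the derivative terms integrate to zero, so $q$ is a density.

**Step 2: Equal means give exact symmetry.** Let $h_1,h_2$ be kernels with values in $[-1,1]$ and equal means. In one block, put $D=h_1-h_2$ and $\bar D=\bar h_1-\bar h_2$.

If a tuple is not linked, then one factor of $\prod_lD(e_l)$ is centered and independent of the others. Expanding $\bar D^j$ in the sine series therefore gives

$$\mathbb E\sin(\omega\bar D)=\sum_{j\ge3\text{ odd}}\frac{(-1)^{(j-1)/2}\omega^j}{j!\,R^j}\sum_{(e_1,\dots,e_j)\text{ linked}}\mathbb E\prod_{l=1}^jD(e_l). \tag{10}$$

The series converges absolutely because $|D|\le2$. It is the imaginary part of the characteristic function of the block difference in the plain mode.

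Now fix a non-plain mode and let $|\omega|\le1/2$. The transform of (4) for the kernel $h_k$ is

$$\hat q_k(\omega)=\hat q_0(\omega)(1+i\omega\bar h_k)+\sigma\varepsilon_j\big(-\alpha_k\omega^2+i(-1)^{(j-1)/2}\beta_k\omega^{j-2}\big).$$

The private draws are independent, so their difference has conditional characteristic function $\hat q_1\overline{\hat q_2}$. The function $\hat q_0$ is real, and averaging over $\sigma$ removes the cross terms. Thus

$$\mathbb E_\sigma\operatorname{Im}\big(\hat q_1\overline{\hat q_2}\big)=\hat q_0(\omega)^2\,\omega\bar D-(-1)^{(j-1)/2}\varepsilon_j^2\omega^j(\beta_1\alpha_2-\alpha_1\beta_2).$$

Averaging over $I$, and using that $j$ is odd, gives

$$\mathbb E_I\,\beta_1\alpha_2=2^{-j}\prod_lD(e_l),\qquad\mathbb E_I\,\alpha_1\beta_2=-2^{-j}\prod_lD(e_l).$$

Finally, average over the data, where $\mathbb E\bar D=0$, and multiply by the weight (3). The result is

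$$-\frac{(-1)^{(j-1)/2}\omega^j}{j!\,R^j}\ \mathbb E\prod_lD(e_l).$$

This cancels the corresponding term of (10). Each block difference therefore has a real characteristic function on $[-\frac12,\frac12]$.

The blocks are independent. The difference of the two copies of $Z$ has a real characteristic function that vanishes outside this interval. Hence $m(S[h_1]-S[h_2])$ has a real characteristic function everywhere, and it is symmetric.

**Step 3: Monotonicity.** Fix the data and the shared seed. Consider the kernel $h+\zeta$, where the constant $\zeta$ keeps its values in $[-1,1]$. In the plain mode, $Y_a$ increases with $\zeta$. In any other mode, $Y_a$ has distribution function

$$F_\zeta(z)=\int_{-\infty}^zq_0-\bar h\,q_0(z)+\sigma\varepsilon_j\big(\alpha\varphi'(z)+\beta\varphi^{(j-3)}(z)\big),$$

where $\bar h,\alpha,\beta$ are computed from $h+\zeta$. We have $\partial_\zeta\bar h=1$ and $|\partial_\zeta\alpha|+|\partial_\zeta\beta|\le j$. Therefore

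$$\partial_\zeta F_\zeta(z)\le-(1-j2^{-j})\,q_0(z)\le0.$$

The summands are conditionally independent, so $S[h+\zeta]$ is conditionally stochastically increasing in $\zeta$.

To prove (a), put $\zeta_0=\mathbb Eh_{f_1}-\mathbb Eh_{f_2}\in[0,1]$. All the kernels $h_{f_1}-\zeta$ with $0\le\zeta\le\zeta_0$ take values in $[-1,1]$. By conditional independence of the two scores, $S[h_{f_1}]-S[h_{f_2}]$ stochastically dominates $S[h_{f_1}-\zeta_0]-S[h_{f_2}]$. The latter is symmetric by Step 2.

**Step 4: The size of the change.** Let $H$ be the mean of the $m$ block averages. The density $q_0-\bar hq_0'$ has mean $\bar h$, and the remaining term of (4) averages to zero over $\sigma$. Given the data, the variables $Y_a-\bar h$ are therefore independent and centered. In particular, $\mathbb ES=\mathbb EH=\mathbb E\widehat U$.

A mode is non-plain with probability at most $W$, and $q\le2q_0$. By (9),

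$$\mathbb E(S-H)^2\le C\big(m^{-2}+\Lambda^2/m\big). \tag{11}$$

It remains to compare $H$ with $\widehat U$, using the standard variance calculation for U-statistics (Hoeffding, 1948). Since $\widehat U$ is the conditional mean of $H$ given the unordered samples,

$$\mathbb E(H-\widehat U)^2=\operatorname{Var}H-\operatorname{Var}\widehat U.$$

Let $V_G\le1$ be the variance of the conditional mean of $h_f$ given one argument from sample $G$. The kernel values of two probes have covariance $0$ if the probes are disjoint. The covariance is $V_G$ if they share exactly one index, from sample $G$, and it is at most $1$ otherwise. By (8),

$$\operatorname{Var}H\le\sum_G\frac{L_G^2V_G}{mb_G}+\frac{\Lambda^2}m.$$

Projecting $\widehat U$ onto sums of functions of single points gives $\operatorname{Var}\widehat U\ge\sum_GL_G^2V_G/n_G$. Also, $n_G-mb_G<m$ implies $\frac1{mb_G}-\frac1{n_G}\le\frac1{mb^2}$. Hence $\mathbb E(H-\widehat U)^2\le2\Lambda^2/m$. Together with (11) and the bounds on $\Lambda$ and $m$, this proves (b). ∎

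### A.5 Proof of Theorem 3

**TS setting.** PAUC is a U-statistic with $L=1$. So is $\mathrm{PA}/3$, with kernel

$$h_f(x,x')=\tfrac13\big(1+2\pi g_f(x)-g_f(x')\big)\in[0,1].$$

Their means are increasing affine functions of AUC and ACC, respectively. Theorem 2 gives the claim, since multiplying a criterion by $3$ preserves margin fairness.

**PAUC under OS.** Apply the TS construction conditionally on the pattern, and return $1/2$ if either set is empty. Inequality (2) holds for every pattern, and hence unconditionally. Outside an event of exponentially small probability, $\min(n_{\rm P},n_{\rm U})\ge n\min(s,1-s)/2$. The conditional mean squared change is bounded on that exceptional event, so the rate follows.

**PA under OS.** Regard the data as one i.i.d. sample of points with their labeling indicators, and let $L=\lceil\log^2n\rceil$. For large $n$, we have $2\le L\le n^{1/3}$.

For an ordered $L$-tuple, let $l^*$ be the first labeled position among $2,\dots,L$. Give the tuple the value

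$$\tfrac13\big(1+2\pi g_f(x_{l^*})-g_f(x_1)\big),$$

or $1/3$ if there is no such position. Let $h_f$ be the average of this value over all orderings. Then

$$3\,\mathbb Eh_f=1+\big(1-(1-s)^{L-1}\big)\big(2\pi\,\mathbb E_{p_+}g_f-\mathbb E_pg_f\big),$$

which is increasing in $\mathrm{ACC}(f)$ by (1). By Theorem 2, $3S[h_f]$ is margin-fair and is within $O(n^{-2/3}\log^4n)$ of $3\widehat U$ in root mean square.

To compare $3\widehat U$ with PA, order the whole sample uniformly at random, and let the search for $l^*$ continue beyond position $L$. If $n_{\rm P}\ge2$, the search always succeeds. By symmetry, $x_{l^*}$ is uniform on $D_{\rm P}$ and $x_1$ is uniform on all points. The average of $1+2\pi g_f(x_{l^*})-g_f(x_1)$ is then exactly PA.

Stopping at position $L$ changes this quantity by at most $2$, and only if positions $2,\dots,L$ are all unlabeled. Hence

$$\mathbb E(3\widehat U-\mathrm{PA})^2\le4(1-s)^{L-1}+9\Pr(n_{\rm P}\le1).$$

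This decays faster than any power of $n$. ∎

### A.6 Proof of Corollary 1

Given $(\hat r,\hat u)$, the predicted labels are uniformly arranged within each sample. Thus $\mathbb E[S(f)\mid\hat r,\hat u]$ is a function of $(\hat r,\hat u)$ that does not depend on the instance.

The two counts are independent binomial variables whose success probabilities range over a set with nonempty interior. This family is complete, so unbiasedness forces $\mathbb E[S(f)\mid\hat r,\hat u]=\mathrm{PA}(f)$. Consequently,

$$\operatorname{Var}S(f)-\operatorname{Var}\mathrm{PA}(f)=\mathbb E\big(S(f)-\mathrm{PA}(f)\big)^2.$$

Theorem 1(b) gives the lower bound. The TS criterion in Appendix A.5 uses only predicted labels and seeds. By Theorem 2(b), it is unbiased and attains the upper bound. ∎
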